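# The Exact Price of a Blind Student in Cross-Modality Contrastive Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-modality distillation (CMD) loss trains a student to reproduce a teacher's softmax over in-batch similarities. The guarantee of Lin et al. (2024) for this loss assumes that it controls downstream risk. We determine how much control is possible when the teacher's features are uniform on a sphere of large dimension $d$. For temperature $\tau$ and batch size $m$, we compute to leading order the least loss of any student, of any width, that is uncorrelated with a given subspace of the teacher's features. For subexponential batches and $\tau\asymp1/d$, losing $r$ directions costs $\big((r-2/\tau)_+/d+o(1)\big)\log m$, so the first $2/\tau$ directions are free. In general there are three phases, which meet at $d\tau=3/2$ and $m^{2/d}=4/3$. In them a near-optimal student can lose every direction, an explicit fraction of the directions, or only a vanishing fraction. In the last phase the worst linear-probe error is of the order of the square root of the relative excess loss, with constants independent of dimension and width.

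## 1 Introduction

Cross-modality distillation uses unlabeled pairs to pass a representation from a data-rich modality to a data-poor one. Lin et al. (2024) analyze a pipeline with three steps: pretrain a teacher, distill it with a contrastive loss, and fit a head on the frozen student. Their Theorem 3.3 bounds the downstream risk by a modality gap, the training errors and complexity terms. The passage from distillation loss to downstream risk is supplied by their Assumption 3.1, which says that the second is at most $\kappa$ times the first.

Any improvement of that theorem is limited by what the distillation loss really certifies. We study this question for an ideal teacher and the expected loss, so that sampling error plays no role. Our examples also have no modality gap.

The obstruction is easy to describe. In high dimension the teacher's softmax concentrates on neighbors with one particular cosine $t$. To imitate it, a student needs its similarity to rise steeply enough at $t$. Quadratic features supply a slope of $2t$ while forgetting the sign of the input. A student with norm to spare can therefore replace linear features by quadratic ones. The main work of this paper is a lower bound showing that no student, however irregular, beats the best such replacement to leading order.

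We make three contributions.

- We give an asymptotically exact formula for the least CMD loss of a student blind to a given subspace. It holds for batch sizes growing at any rate (Theorem 3.3).
- We derive the phase diagram in temperature and batch size, including the $2/\tau$ law (Corollaries 4.1 and 4.2).
- We prove a linear-probe guarantee that needs no informativeness assumption. Where it gives full recovery, its exponent and its rate of blow-up at $d\tau=3/2$ are optimal (Theorem 3.4).

## 2 Related Works

**Relational distillation.** Lin et al. (2024) adapt the CMD loss from SEED (Fang et al., 2021) and the informativeness condition from Ge et al. (2023). Dong et al. (2023) give clustering guarantees for relational distillation. Contrastive objectives are known to suppress features (Chen et al., 2021; Robinson et al., 2021; Xue et al., 2023). We compute the least cost of such suppression for CMD over all encoders.

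**Identifiability.** With a uniform teacher and $m\to\infty$, CMD becomes the cross-entropy studied by Zimmermann et al. (2021), whose exact minimizers are isometries. Klindt et al. (2026) and Nicollier et al. (2026) prove approximate linear recovery from a spectral gap. They treat an alignment loss and constrain the encoder's output distribution.

For softmax models, Nielsen et al. (2025) show that small KL divergence need not imply linearly similar representations. Nielsen et al. (2026) obtain a positive result whose constant grows like the inverse of the smallest softmax probability, which is at least $m$ here. These are the closest results. They do not give thresholds or matching bounds in the high-dimensional regime.

**Theoretical tools.** The teacher's softmax is a random energy model (Derrida, 1981). Lucibello and Mézard (2024) analyze its spherical version for exponentially many points. Lemma 3.1 is a form of this known picture, proved here with the uniformity we need. Bounding all positive semidefinite kernels by one harmonic certificate is in the spirit of Delsarte et al. (1977). Tensor powers are a standard way to reshape inner products (e.g., Valiant, 2015).

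## 3 Methodology

**Notations.** Logarithms are natural, and $a_+=\max(a,0)$. For a probability vector $w$ on $\{1,\dots,m\}$, let $\mathcal D(w)=\sum_jw_j\log(mw_j)$. We write $x_W$ for the projection of $x$ on a subspace $W$. Put
$$I(s)=-\tfrac12\log(1-s^2),\qquad I'(s)=\frac{s}{1-s^2},\qquad I''(s)=\frac{1+s^2}{(1-s^2)^2}\ge1 .$$

### 3.1 Framework

**Step 1.** The teacher's feature $x$ is uniform on $\mathbb S^{d-1}$. This is the distribution that contrastive pretraining favors (Wang and Isola, 2020).

**Step 2.** A *student* is a random unit vector $z$, of any finite dimension (its *width*), jointly distributed with $x$. This covers every normalized encoder on every target modality. For i.i.d. pairs $(x_0,z_0),\dots,(x_m,z_m)$, define distributions on $j=1,\dots,m$ by
$$p_j\propto e^{\langle x_0,x_j\rangle/\tau},\qquad q_j\propto e^{\langle z_0,z_j\rangle/\tau}.$$
The anchor is left out of its own softmax; Appendix B treats the other convention. The CMD loss per anchor is $-\mathbb E\sum_jp_j\log q_j$. It is minimized by $z=x$, and its excess over the minimum is
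$$\mathcal E(z)=\mathbb E\,\mathrm{KL}(p\,\|\,q).$$
A constant student has excess $N:=\mathbb E\,\mathcal D(p)$. We call a sequence of students *near-optimal* if $\mathcal E=o(N)$.

**Step 3.** The linear-probe error is
$$\operatorname{err}(z)=\min_{A,c}\mathbb E\|x-Az-c\|^2\in[0,1].$$
It equals the squared risk of the best affine head for the label $\sqrt d\langle v,x\rangle$, averaged over unit vectors $v$. A student is *blind to $W$* if $\mathbb E[\langle v,x\rangle z]=0$ for all $v\in W$. In that case $\operatorname{err}(z)\ge\dim W/d$.

### 3.2 Theoretical Analysis

**Assumption 3.1 (scaling).** Let $b=1/(d\tau)$. As $d\to\infty$, we have $m\to\infty$, $b=O(1)$ and $b\sqrt d\to\infty$.

This assumption is in force throughout. Error terms are uniform over students, subspaces and the parameter $\lambda$ below. Define
$$t=\max\{s\in[0,1):\ I'(s)\le b,\ \ dI(s)\le\log m\},\qquad \zeta=I'(t)/b\in(0,1].$$
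Then $t$ is bounded away from $1$, $I(t)\asymp t^2$, and $dt^2\to\infty$. The first lemma identifies $t$ as the cosine on which the teacher concentrates.

**Lemma 3.1.** *Draw $J$ from $p$ and let $T=\langle x_0,x_J\rangle$. Then $\mathbb E(T-t)^2=o(t^2)$ and $N=(1+o(1))\,dI(t)$.*

For $\lambda\in[0,t^2]$ and $\delta\in[0,1]$, put $s_1=t-\lambda$, $s_2=\sqrt{t^2-\lambda}$ and
$$g_\delta(\lambda)=I(t)-(1-\delta)I(s_1)-\delta I(s_2)-b\lambda,\qquad F(\delta)=\max_{0\le\lambda\le t^2}g_\delta(\lambda).$$
We measure a student's linear dependence on $W$ by
$$\omega(W)=d\sum_i\big\|\mathbb E[\langle v_i,x\rangle z]\big\|^2,$$
where $(v_i)$ is an orthonormal basis of $W$.

**Theorem 3.2 (lower bound for every student).** *Fix $\delta_0>0$. If $t\le1/2$ and $\delta=\dim W/d\in[\delta_0,1-\delta_0]$, then for every student and every $\lambda\in[0,t^2]$,*
$$\mathcal E(z)/d\ \ge\ g_\delta(\lambda)-b(s_1-s_2)\,\omega(W)-o(t^2).$$

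*Proof sketch.* We test the student's partition function on candidates that have cosine $s_1$ with the anchor in $W^\perp$ and cosine $s_2$ in $W$. These outnumber the teacher's neighbors. An operator inequality shows that, apart from its linear part on $W$, a unit-norm student can score them lower by at most $\lambda+o(t^2)$ on average. The full proof is in Appendix A.3.

For blind students this bound is attained.

**Theorem 3.3 (exact price).** *For every subspace $W$, with $\delta=\dim W/d$,*
$$\inf_{z\text{ blind to }W}\mathcal E(z)=dF(\delta)+o(N).$$
*Given any sequence $K_d\to\infty$, this value is achieved by a deterministic function of $x$ of width at most $K_d\,d/t^2$. For each nonzero $v\in W$, that student is independent of the label $\operatorname{sign}\langle v,x\rangle$.*

On these labels every head, linear or not, is therefore at chance.

The function $g_\delta$ is concave, with $g_\delta(0)=0$ and
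$$g_\delta'(\lambda)=(1-\delta)I'(s_1)+\frac{\delta}{2(1-s_2^2)}-b.\tag{1}$$
It follows that $F(\delta)=0$ exactly when $\delta\le\delta^*$, where
$$\delta^*=\min\Big\{1,\ \frac{2\,(b(1-t^2)-t)}{1-2t}\Big\}\ \text{ if }t<\tfrac12,\qquad\delta^*=1\ \text{ if }t\ge\tfrac12 .$$
Our last theorem turns the lower bound into a downstream guarantee.

**Theorem 3.4 (linear probing).** *Suppose $\limsup t<1/2$. Every student satisfies*
$$1-\operatorname{err}(z)\ \ge\ \zeta\Big(1-\delta^*-\frac{\sqrt{2\mathcal E(z)/N}}{1-2t}-o(1)\Big)_+^2 .$$
*If moreover $\zeta=1$, so that $\delta^*=0$, then for every fixed $\epsilon>0$,*
$$\min\Big\{1,\frac{t\sqrt\epsilon}{1-2t}\Big\}-o(1)\ \le\ \sup_{\mathcal E(z)\le\epsilon N}\operatorname{err}(z)\ \le\ \frac{2\sqrt{2\epsilon}}{1-2t}+o(1).$$

## 4 Consequences and Discussion

### 4.1 Main Consequences

In this section $d\tau=\theta$ is a fixed positive constant.

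**Corollary 4.1 (the $2/\tau$ law).** *If $\log m=o(d)$, then $N\sim\log m$. The least CMD loss of a student blind to a given $r$-dimensional subspace is*
$$\Big(\frac{(r-2/\tau)_+}{d}+o(1)\Big)\log m .$$

*Proof.* Here $t\to0$, and $dI(t)=\log m$ for large $d$. The loss and its excess differ by $\log m-N=o(N)$. Also $g_\delta(\lambda)=(\delta/2-b)\lambda+O(t^3)$ and $I(t)\sim t^2/2$. Hence $F(\delta)/I(t)=(\delta-2b)_++o(1)$, and Theorem 3.3 applies. ∎

**Corollary 4.2 (phase diagram).** *Let $m^{2/d}\to\sigma\in[1,\infty]$, and let $\delta_\infty$ and $\zeta_\infty$ be the limits of $\delta^*$ and $\zeta$. The largest limiting fraction of directions to which near-optimal students can be blind is exactly $\delta_\infty$. The phases are as follows.*

| Phase | Condition | $\delta_\infty$ | Worst limiting $\operatorname{err}$ of near-optimal students |
|---|---|---|---|
| Blind | $\theta\le\max\{3/2,\ 2/\sigma\}$ | $1$ | $1$ |
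| Partial | $\sigma<4/3$ and $2/\sigma<\theta<(\sigma^2-\sigma)^{-1/2}$ | in $(0,1)$ | between $\delta_\infty$ and $1-\zeta_\infty(1-\delta_\infty)^2$ |
| Rigid | $\theta>3/2$ and $\theta\ge(\sigma^2-\sigma)^{-1/2}$ | $0$ | $0$ |

*Proof.* Write $t=\min(t_\tau,t_m)$, where $I'(t_\tau)=b$ and $1-t_m^2=m^{-2/d}$. We have $\delta^*=1$ exactly when $2b(1-t^2)\ge1$, that is, when $b\ge2/3$ or $2b\ge m^{2/d}$.

If $\theta>3/2$, then $t\le t_\tau<1/2$ and $\delta^*$ is continuous in $t$. In this case $\delta_\infty=0$ exactly when $b\le\lim I'(t_m)=\sqrt{\sigma^2-\sigma}$.

Theorem 3.3 provides near-optimal students blind to a fraction $\delta_\infty$. By the same theorem and inequality (9) with $\eta=\delta$, any larger fraction costs $\Omega(N)$. Theorem 3.4 gives the upper bounds in the last column. ∎

### 4.2 Further Discussion

**How far the guarantee can be improved.** The students in Theorem 3.3 are functions of the teacher's feature. They are available even when the target modality determines $x$, so that the oracle features of the two modalities coincide.

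Consider a bound $\operatorname{err}\le\Psi(\mathcal E/N)+o(1)$, with $\Psi$ independent of $d$ and $\Psi(\epsilon)\to0$ as $\epsilon\to0$. Such a bound holds for all students exactly in the rigid phase. There the best $\Psi(\epsilon)$ has order $\sqrt\epsilon$. A linear relation of the kind postulated by the informativeness assumption therefore fails in every phase, if its constant on this scale must be dimension-free.

**Choosing the batch size.** We have $\delta^*=0$ exactly when $d\tau>3/2$ and $\log m\ge dI(t_\tau)$. For large $d\tau$, the last quantity is about $1/(2d\tau^2)$. When $d\tau\le3/2$, no batch size excludes a near-optimal student that is completely blind.

**Scope.** The results concern the leading order of the expected loss. They do not say which student an optimizer finds, and the extremal students are wider than the teacher. In the partial phase the blind fraction is exact, but the worst probe error is only bracketed. The upper end of that bracket is below $1$ only when $\sigma>1$.

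## 5 Conclusion

For a uniform teacher, the cost of discarding features under CMD is the value of a concave maximization in one variable. This formula determines the temperatures and batch sizes at which a small relative loss certifies transfer. The accompanying lower bound gives the optimal rate wherever it does.

## A Detailed Proofs of the Lemmas and Theorems

### A.1 Auxiliary Lemmas

We use the Gibbs variational inequality
$$\sum_jw_jh_j-\mathcal D(w)\le\log\frac1m\sum_je^{h_j},\tag{2}$$
which is an equality for $w=\operatorname{softmax}(h)$. Writing $k_j=bd\langle z_0,z_j\rangle$ for the student's logits, we also have
$$\mathcal E(z)=N+\mathbb E\log\frac1m\sum_je^{k_j}-\mathbb E\sum_jp_jk_j.\tag{3}$$

**Lemma A.1.** *Let $S$ be a coordinate of a uniform point of $\mathbb S^{n-1}$. Let $\epsilon\in(0,1)$ be fixed, and let $s\ge0$ be bounded away from $1$. For large $n$:*

1. $\mathbb E\,e^{(1-\epsilon)nI(S)}=O_\epsilon(1)$;
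2. $-\log\mathbb P(S\ge s)\le nI(s)+O(\sqrt n\,s+1)$;
3. $\mathbb E[(S-s)^2\mid S\ge s]\le1/(n-3)$.

*Proof.* The density of $S$ is $c_ne^{-(n-3)I}$, with $c_n\asymp\sqrt n$. Part 1 follows from $I(a)\ge a^2/2$. For part 2, integrate over $[s,s+n^{-1/2}]$. For part 3, note that $I(s+a)-a^2/2$ is nondecreasing in $a\ge0$. The conditional law of $S-s$ is therefore stochastically dominated by that of $|\mathcal N(0,1/(n-3))|$. ∎

**Lemma A.2.** *Let $n\asymp d$. Consider a rotation-invariant Markov operator on $\mathbb S^{n-1}$, and let $T$ be the cosine between consecutive points. Suppose $\mathbb E(T-s)^2=o(t^2)$, where $0\le s=O(t)$ is bounded away from $1$. Then its eigenvalues $\nu_\ell$ on spherical harmonics of degree $\ell$ satisfy*
$$\nu_1=\mathbb ET,\qquad\sup_{\ell\ge2}|\nu_\ell-s^\ell|=o(t^2).$$

*Proof.* The Funk–Hecke formula and Laplace's integral representation (Atkinson and Han, 2012, Ch. 2) give $\nu_\ell=\mathbb EZ^\ell$. Here $Z=T+\mathrm i\sqrt{1-T^2}\,\xi$, and $\xi$ is a coordinate of an independent uniform point of $\mathbb S^{n-2}$. We have $|Z|\le1$ and $\mathbb E|Z-s|^2\le o(t^2)+1/(n-1)=o(t^2)$. For $\ell\ge2$,
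$$|Z^\ell-s^\ell|\le|Z-s|\sum_{k=0}^{\ell-1}s^k|Z|^{\ell-1-k}\le|Z-s|\Big(|Z|+\frac s{1-s}\Big).$$
Cauchy–Schwarz finishes the proof. ∎

**Lemma A.3.** *Let $A(x)\subset\mathbb S^{d-1}$ be a measurable family of sets, each of measure $\pi\in(0,1)$. Let $Qf(x)$ be the average of $f$ over $A(x)$. Let $w$ be uniform on $\{j\ge1:x_j\in A(x_0)\}$, or on $\{1,\dots,m\}$ if that set is empty. With $\rho=(1-\pi)^{m-1}$,*
$$\mathbb E\,\mathcal D(w)\le\log(3/\pi),\qquad\mathbb E\Big[\sum_jw_jf(x_j)\,\Big|\,x_0\Big]=(1-\rho)Qf(x_0)+\rho\,\mathbb Ef .$$

*Proof.* The number $H$ of hits is $\mathrm{Bin}(m,\pi)$. We have $e^{\mathcal D(w)}\le1+2m/(H+1)$, and the right side has mean at most $1+2/\pi$. Jensen's inequality gives the first claim.

Given $x_0$ and $H\ge1$, the mean of $\sum_jw_jf(x_j)$ is $Qf(x_0)$. Given $x_0$ and $H=0$, it is $(\mathbb Ef-\pi Qf(x_0))/(1-\pi)$. The second case has probability $(1-\pi)^m$, and averaging gives the second claim. ∎

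### A.2 Proof of Lemma 3.1

Fix $\epsilon\in(0,1)$. Apply (2) with $w=p$ and $h_j=(1-\epsilon)dI(\langle x_0,x_j\rangle)$. Jensen's inequality and Lemma A.1(1) give
$$(1-\epsilon)\,d\,\mathbb EI(T)\le N+O_\epsilon(1).\tag{4}$$
By (2), $p$ maximizes $bd\sum_jw_j\langle x_0,x_j\rangle-\mathcal D(w)$. We compare it with two choices of $w$.

The uniform choice gives $N\le bd\,\mathbb ET$. With (4) at $\epsilon=1/2$, this yields $N^2\le4b^2d\,(N+O(1))$. Either $b=I'(t)=O(t)$, or $N\le\log m=dI(t)$. In both cases $N=O(dt^2)$.

Next take $w$ from Lemma A.3, with $A(x)=\{x':\langle x,x'\rangle\ge(1-\epsilon)t\}$. Lemma A.1(2) and convexity give $\log(1/\pi)\le(1-\epsilon)dI(t)+o(dt^2)$. Since $\log m\ge dI(t)$, we have $m\pi\to\infty$ and $\rho\to0$. For large $d$, therefore,
$$bd\,\mathbb ET-N\ge(1-2\epsilon)bdt-dI(t).$$
Multiply by $\zeta/d$. Since either $\zeta=1$ or $N/d\le I(t)$, we obtain
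$$I'(t)(\mathbb ET-t)\ge N/d-I(t)-O(\epsilon t^2).\tag{5}$$
As $\epsilon$ is arbitrary, (4), (5) and $I''\ge1$ give
$$I(t)+I'(t)(\mathbb ET-t)+\tfrac12\mathbb E(T-t)^2\le\mathbb EI(T)\le\frac Nd+o(t^2)\le I(t)+I'(t)(\mathbb ET-t)+o(t^2).$$
Comparing the two ends shows $\mathbb E(T-t)^2=o(t^2)$. Substituting back gives $N/d=I(t)+o(t^2)$. ∎

### A.3 Proof of Theorem 3.2

It suffices to argue along arbitrary sequences of $(z,W,\lambda)$ on which $\delta$ converges. Since $t\le1/2$, we have $\lambda=(t-s_2)(t+s_2)\le t-s_2$, so $s_2\le s_1$.

Fix a small $\epsilon>0$. We prove the bound with error $O(\sqrt\epsilon\,t^2)$ for large $d$. This is immediate from $\mathcal E\ge0$ if $g_\delta(\lambda)\le\sqrt\epsilon\,t^2$, so assume the opposite.

**The decomposition.** Let $V=W^\perp$, and write $x=\sqrt{1-u}\,y+\sqrt u\,y'$ with unit vectors $y\in V$ and $y'\in W$. The variables $u,y,y'$ are independent, and $y,y'$ are uniform.

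Then $L^2(\mathbb S^{d-1})=\bigoplus_{i,j\ge0}\mathcal H_{ij}$. Here $\mathcal H_{ij}$ is spanned by the products $a(u)Y(y)Y'(y')$, with $Y,Y'$ harmonics of degrees $i,j$. The polynomials of degree at most $\ell$ are spanned by
$$(1-u)^{i/2}u^{j/2}\,u^k\,Y(y)Y'(y'),\qquad i+j+2k\le\ell.\tag{6}$$
Let $\Pi_\ell$ project on the harmonics of degree $\ell$ on $\mathbb S^{d-1}$, and let $\Pi_{\le\ell}=\sum_{k\le\ell}\Pi_k$. By (6), $\Pi_\ell$ preserves each $\mathcal H_{ij}$ and vanishes on it if $\ell<i+j$.

**The radial variable.** Split the range of $u$ into $K$ intervals of equal probability. Let $B$ be conditional expectation given $y$, $y'$ and the interval containing $u$. It is an orthogonal projection that preserves each $\mathcal H_{ij}$. Put $e_\ell=\|(\mathrm{Id}-B)\Pi_{\le\ell}\|\le1$.

Since $\mathbb Eu=\delta$ and $\operatorname{Var}u=O(1/d)$, the variances of $\sqrt u$ and $\sqrt{1-u}$ are $O(1/d)$. Hence $e_1=O(d^{-1/2})=o(t)$.

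Fix $L$ with $2^{-L}\le\epsilon$. We can choose $K$, independent of $d$, so that $e_L\le\epsilon$ for large $d$. To see this, note that the standardization $\bar u$ of the Beta variable $u$ converges to $\mathcal N(0,1)$ with all its moments and quantiles. Each of the finitely many weights $(1-u)^{i/2}u^{j/2}$ is bounded and converges in probability to a positive constant. Replacing $u^k$ by $\bar u^k$ in (6), the Gram matrices of $\|f\|^2$ and $\|(\mathrm{Id}-B)f\|^2$ converge to the same multiple of their Gaussian counterparts. For a Gaussian variable, conditional expectations on dyadic quantile partitions converge to the identity in $L^2$. The convergence is uniform on the unit ball of the finite-dimensional space of polynomials of degree at most $L$. This gives the required $K$.

It follows that $\sum_{\ell\ge1}t^\ell e_\ell=O(\epsilon t^2)$. From $\|\Pi_{\le\ell}f\|\le\|Bf\|+e_\ell\|f\|$ we get $\Pi_{\le\ell}\preceq B+3e_\ell\,\mathrm{Id}$. For any nonincreasing sequence with $0\le c_\ell\le2t^\ell$, we therefore have, on mean-zero functions,
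$$\sum_{\ell\ge1}c_\ell\Pi_\ell=\sum_{\ell\ge1}(c_\ell-c_{\ell+1})\Pi_{\le\ell}\ \preceq\ c_1B+O(\epsilon t^2)\,\mathrm{Id}.\tag{7}$$

**The competing candidates.** Let $A(x)$ consist of the points $\hat x$ for which $\hat u$ lies in the same interval as $u$ and
$$\langle y,\hat y\rangle\ge s_1+\epsilon t,\qquad\langle y',\hat y'\rangle\ge s_2+\epsilon t.$$
Its measure $\pi$ does not depend on $x$. By Lemma A.1(2),
$$\log(3/\pi)\le d\,[(1-\delta)I(s_1)+\delta I(s_2)]+O(\epsilon dt^2).$$
The bracket is at most $I(t)-\sqrt\epsilon\,t^2$. For small $\epsilon$ this gives $m\pi\to\infty$, so $\rho\to0$ in Lemma A.3. Let $w$ and $Q$ be as in that lemma, and define $Pf(x)=\mathbb E[f(x_J)\mid x_0=x]$. Both $P$ and $Q$ are self-adjoint and fix constants.

**The operator inequality.** Let $\Pi_W$ project on the functions $\langle v,\cdot\rangle$ with $v\in W$. We claim that, on mean-zero functions,
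$$P-(1-\rho)Q\ \preceq\ (\lambda+O(\epsilon t^2))\,\mathrm{Id}+(s_1-s_2)\Pi_W.\tag{8}$$

Put $\bar p_1=t+\epsilon t/2$ and $\bar p_\ell=t^\ell$ for $\ell\ge2$. Lemmas 3.1 and A.2 give $P\preceq\sum_{\ell\ge1}\bar p_\ell\Pi_\ell+o(t^2)\,\mathrm{Id}$.

On $\mathcal H_{ij}$ we have $Q=\nu_i\nu'_jB$, where $\nu,\nu'$ are the eigenvalues of the two cap averages. Lemmas A.1(3) and A.2 give $\nu_1\ge s_1+\epsilon t$ and $\nu_1'\ge s_2+\epsilon t$. They also give, uniformly over $i+j\ge2$,
$$\nu_i\nu'_j=(s_1+\epsilon t)^i(s_2+\epsilon t)^j+o(t^2).$$
Hence $(1-\rho)Q\succeq\underline q_{ij}B-o(t^2)\,\mathrm{Id}$ on $\mathcal H_{ij}$, where
$$\underline q_{00}=\bar p_1,\quad\underline q_{10}=s_1+\tfrac{\epsilon t}2,\quad\underline q_{01}=s_2+\tfrac{\epsilon t}2,\quad\underline q_{ij}=s_2^{\,i+j}\ \ (i+j\ge2).$$
Apply (7) with $c_\ell=\min(\bar p_\ell,\underline q_{ij})$. On the mean-zero part of $\mathcal H_{ij}$, this yields
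$$P-(1-\rho)Q\ \preceq\sum_{\ell\ge\max(1,\,i+j)}(\bar p_\ell-\underline q_{ij})_+\,\Pi_\ell+O(\epsilon t^2)\,\mathrm{Id}.$$
For $\ell\ge2$, each coefficient is at most $t^\ell-s_2^\ell$. This is at most $t^2-s_2^2=\lambda$, because $\ell a^{\ell-1}\le2a$ on $[0,1/2]$. For $\ell=1$, the coefficient is $0$ on $\mathcal H_{00}$, $\lambda$ on $\mathcal H_{10}$, and $t-s_2=\lambda+(s_1-s_2)$ on $\mathcal H_{01}$. This proves (8).

**Conclusion.** Let $\phi(x)=\mathbb E[z\mid x]-\mathbb Ez$, with coordinates $\phi_a$. Then $\sum_a\|\phi_a\|^2\le1$ and $\sum_a\|\Pi_W\phi_a\|^2=\omega(W)$.

The weights $p,w$ depend only on $x_0,\dots,x_m$, and the $z_j$ are independent given these points. By Lemma A.3, and because constants cancel,
$$\mathbb E\sum_j(p_j-w_j)k_j=bd\sum_a\langle\phi_a,(P-(1-\rho)Q)\phi_a\rangle .$$
Now (2), (3) and (8) give
$$\mathcal E(z)\ge N-\log(3/\pi)-bd\,\big[\lambda+(s_1-s_2)\omega(W)+O(\epsilon t^2)\big].$$
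Inserting Lemma 3.1 and the bound on $\log(3/\pi)$ completes the proof. ∎

### A.4 Proof of Theorem 3.3

The infimum increases with $W$, the function $F$ is $I(t)$-Lipschitz, and $F(0)=0$. Fix $\delta_0>0$. At the cost of an error $O(\delta_0N)$, we may shrink or enlarge $W$. It thus suffices to prove the lower bound for $\delta\in[\delta_0,1-\delta_0]$, and the upper bound for $\delta\in[\delta_0,1-\delta_0]\cup\{1\}$.

**Lower bound.** If $t>1/2$, then $F=0$. Otherwise apply Theorem 3.2 with $\omega(W)=0$.

**Upper bound.** Let $\lambda$ maximize $g_\delta$, and put
$$\alpha=I'(s_1),\qquad\gamma=\min\Big\{\frac1{2(1-s_2^2)},\ \frac{b-(1-\delta)\alpha}{\delta}\Big\}\ge0 .$$
If the first entry of the minimum is strictly smaller, then $g'_\delta(\lambda)<0$ by (1), so $\lambda=0$. If the second is strictly smaller, then $g_\delta'(\lambda)>0$, so $s_2=0$ and $\gamma\le1/2$. In every case,
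$$(1-\delta)\alpha+\delta\gamma\le b,\qquad\lambda\,[(1-\delta)\alpha+\delta\gamma]=b\lambda .$$
The function $I(a)$ is convex both in $a$ and in $a^2$, and $I(a)\ge a^2/2$. Hence, for all $|a|<1$,
$$\alpha a\le I(a)+\alpha s_1-I(s_1),\qquad\gamma a^2\le I(a)+\gamma s_2^2-I(s_2).$$

Let $n=\min\{\dim W,\lfloor K_d/(4t^2)\rfloor\}$, so that $nt^2\to\infty$. Split $W$ into orthogonal blocks $W_1,\dots,W_R$ of dimensions $n_i\in[n,2n]$. Let $W_0=W^\perp$ have dimension $n_0$, omitting this block if $\delta=1$. Write $y_i=x_{W_i}/\|x_{W_i}\|$. For fixed $\epsilon\in(0,1)$, define
$$z=\Big(\sqrt{\tfrac{(1-\epsilon)\alpha n_0}{bd}}\;y_0,\ \ \Big(\sqrt{\tfrac{(1-\epsilon)\gamma n_i}{bd}}\;y_i\otimes y_i\Big)_{i=1}^R,\ \ c\Big),$$
where the constant $c$ completes the norm to $1$. The width is at most $d+2nd+1\le4nd\le K_d\,d/t^2$.

The reflection $x_W\mapsto-x_W$ preserves both $z$ and the law of $x$. This proves blindness and the independence claim.

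Up to an additive constant, which cancels in (3), the logit of a pair is
$$(1-\epsilon)\Big[\alpha n_0S_0+\gamma\sum_{i\ge1}n_iS_i^2\Big],$$
where $S_i$ is the pair's cosine within $W_i$. For an independent pair the $S_i$ are independent. Jensen's inequality, the two tangent bounds and Lemma A.1(1) give
$$\mathbb E\log\frac1m\sum_je^{k_j}\le(1-\epsilon)d\big[(1-\delta)(\alpha s_1-I(s_1))+\delta(\gamma s_2^2-I(s_2))\big]+O_\epsilon(R+1).$$
Here $R\le d/n=o(dt^2)$.

Now consider the pair $(x_0,x_J)$. Given $T$, it is distributed as $(e,\,Te+\sqrt{1-T^2}\,e')$ for a uniformly random orthonormal pair $(e,e')$. Let $G_i$ be $d/n_i$ times the Gram matrix of the projections of $e,e'$ on $W_i$. Its entries have variance $O(1/n_i)$, and its mean is $\mathrm{Id}$.

As a function of $G_i$, the cosine $S_i$ is bounded and equals $T$ at $\mathrm{Id}$. It is Lipschitz on $\|G_i-\mathrm{Id}\|\le1/2$, uniformly in $T$. Thus $\mathbb E(S_i-T)^2=O(1/n_i)$, and Lemma 3.1 gives $\mathbb E(S_i-t)^2=o(t^2)$ uniformly in $i$. Since $\alpha=O(t)$ and $\gamma=O(1)$,
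$$\mathbb E\sum_jp_jk_j=(1-\epsilon)d\,[(1-\delta)\alpha t+\delta\gamma t^2]+o(dt^2).$$
Substitute both estimates in (3), and use $t-s_1=t^2-s_2^2=\lambda$. We obtain
$$\mathcal E(z)/d\le\epsilon I(t)+(1-\epsilon)F(\delta)+o(t^2).$$
Letting $\epsilon$ and $\delta_0$ tend to zero slowly enough completes the proof. ∎

### A.5 Proof of Theorem 3.4

**A scalar inequality.** We first show that for $t<1/2$ and $0\le\eta\le\delta\le1$,
$$\max_\lambda\big\{g_\delta(\lambda)-I'(t)(s_1-s_2)(\delta-\eta)\big\}\ \ge\ \tfrac12I(t)(1-2t)^2(\eta-\delta^*)_+^2.\tag{9}$$
If $\eta\le\delta^*$, take $\lambda=0$. Otherwise $\delta^*<1$. Write $s_2=t-h$ with $h\in[0,t]$, so that $\lambda\le2th\le h$ and $s_1-s_2=h-\lambda$. For $s\in[0,t]$,
$$I(t)-I(s)\ge I'(t)(t-s)-\tfrac12I''(t)(t-s)^2.$$
The expression in braces is therefore at least
$$I'(t)\eta(h-\lambda)-(b-I'(t))\lambda-\tfrac12I''(t)h^2\ \ge\ I'(t)(1-2t)(\eta-\delta^*)h-\tfrac12I''(t)h^2 .$$
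The maximizing $h$ is at most $I'(t)/I''(t)\le t$. It gives the value
$$\frac{t^2(1-2t)^2(\eta-\delta^*)^2}{2(1+t^2)}.$$
Since $I(t)\le t^2/(2(1-t^2))\le t^2/(1+t^2)$, inequality (9) follows.

**The guarantee.** Let $M=\mathbb E[zx^\top]$, and let $a_1,\dots,a_d$ be the eigenvalues of $d^2M^\top M/\zeta$. Put $\eta=\frac1d\sum_i(1-a_i)_+$. Let $W$ be spanned by the eigenvectors with $a_i<1$, and let $\delta=\dim W/d$. Then $b\,\omega(W)=I'(t)(\delta-\eta)$.

If $\delta\in[\delta_0,1-\delta_0]$, then Theorem 3.2, Lemma 3.1 and (9) give
$$\eta\le\delta^*+\frac{\sqrt{2\mathcal E(z)/N}}{1-2t}+o(1).\tag{10}$$
If $\delta<\delta_0$, then $\eta<\delta_0$. If $\delta>1-\delta_0$, we remove eigenvectors from $W$ until the theorem applies, which lowers the corresponding $\eta$ by at most $\delta_0+1/d$. As $\delta_0$ is arbitrary, (10) holds in all cases.

Take a polar decomposition $M=U(M^\top M)^{1/2}$ with $\|U\|\le1$. Since $\sqrt a\ge1-(1-a)_+$,
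$$c:=\mathbb E\langle x,U^\top z\rangle=\frac1d\sum_i\sqrt{\zeta a_i}\ \ge\ \sqrt\zeta\,(1-\eta).$$
Therefore $\operatorname{err}(z)\le\mathbb E\|x-cU^\top z\|^2\le1-c^2$. With (10), this proves the first claim. The upper bound for $\zeta=1$ follows from $1-(1-a)_+^2\le2a$.

**Tightness.** If $\zeta=1$, then (1) gives $g_\delta'(0)=\delta(1-2t)/(2(1-t^2))$ and $g_\delta''\le-1/2$. Hence
$$F(\delta)\le g_\delta'(0)^2\le\tfrac49\,\delta^2(1-2t)^2\le\tfrac89\,I(t)\,\frac{\delta^2(1-2t)^2}{t^2}.$$
Take $\delta=\min\{1,\,t\sqrt\epsilon/(1-2t)\}$, rounded down to a multiple of $1/d$. For large $d$, Theorem 3.3 supplies a student with $\mathcal E\le\epsilon N$ and $\operatorname{err}\ge\delta$. ∎

## B Discussion of the CMC Loss and the Diagonal

Lin et al. (2024) also consider the symmetric CLIP-type loss CMC, which has logits $\langle x_i,z_j\rangle/\tau$ and target $j=i$. Under an additional assumption they give it the same bound as CMD. With subexponential batches, the two losses tolerate very different amounts of blindness.

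**Proposition B.1.** *Let $d\tau$ be fixed and $\log m=o(d)$.*

1. *If $\dim W/d\to\delta<1$, then the student $z=x_{W^\perp}/\|x_{W^\perp}\|$ is blind to $W$ and has CMC loss $e^{-\Omega(d)}$ per anchor.*
2. *If the anchor is kept in its own CMD softmax, then the completely blind student $z=x\otimes x$ has CMD loss $e^{-\Omega(d)}$ per anchor.*

*Proof.* Every negative log-probability is at most $2/\tau+\log(m+1)=O(d)$. Events of probability $e^{-\Omega(d)}$ can therefore be ignored.

For part 1, put $c=\sqrt{1-\delta}$. By concentration on the sphere and a union bound, outside such an event we have $\langle x_0,z_0\rangle\ge2c/3$. Outside the same event, $\langle x_0,z_j\rangle$ and $\langle x_j,z_0\rangle$ are at most $c/3$ for all $j\ge1$. Both softmaxes then put mass $1-e^{-\Omega(d)}$ on the correct index.

For part 2, outside such an event $|\langle x_0,x_j\rangle|\le1/2$ for all $j\ge1$. Teacher and student then both put mass $1-e^{-\Omega(d)}$ on the anchor. ∎

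In this regime CMC tolerates the loss of any fixed fraction of the directions short of all of them, and CMD with its diagonal tolerates the loss of all of them. By Corollary 4.1, CMD without the diagonal tolerates the loss of $\min\{d,2/\tau\}+o(d)$ directions and no more.
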